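# Universal Approximation by Functional Neural Layers

Claude

*Autonomous unpublished manuscript*

## A Short Proof by Orthogonal Projection

### Abstract

We give a short proof of the universal approximation theorem of (Guss, 2015): one layer of a functional neural network, with a polynomial weight function, approximates any bounded linear operator on a space of continuous functions. The original argument seeks an integral kernel for the whole operator through the Riesz representation theorem. We use instead a finite sum that is an exact kernel on the span of the inputs. One application of the Weierstrass theorem then gives both the stated approximation and density in the strong operator topology.

A second, independent argument produces one sequence of weights that serves all inputs, uniformly on compact sets. It also proves the Weierstrass theorem in the form we use, so no approximation theorem is taken on trust.

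### Contents

1. Introduction
2. Approximation by a Single Layer
3. Weights Independent of the Input
4. Conclusion

## 1 Introduction

A layer of an ordinary neural network multiplies a vector by a weight matrix and applies an activation function. When the data are functions, it is natural to replace the matrix by an integral kernel. The networks obtained in this way were studied in (Guss, 2015). We begin by fixing the setting of the main theorem of that paper.

### 1.1 Functional Layers

Throughout, $R\subset\mathbb R^d$ is a nonempty compact set, and $C(R)$ is the space of real continuous functions on $R$ with the supremum norm. We integrate against a finite Borel measure $\mu$ of *full support*, meaning that every nonempty relatively open subset of $R$ has positive measure. The principal example is Lebesgue measure on an interval, a box, or the closure of a bounded open set. Full support is implicit in (Guss, 2015), and Section 2.3 shows that it is necessary.

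**Definition 1.1.1.** *For $w\in C(R\times R)$, the layer operation with weight $w$ is*

$$(\Sigma_w f)(t)=\int_R f(s)\,w(s,t)\,d\mu(s). \tag{1.1.1}$$

*We call $\Sigma_w$ a polynomial layer if $w$ is a polynomial in $(s,t)$.*

A functional neural network with continuous activation $g$ and bias $\beta$ processes an input $\sigma^{(0)}=\xi$ by the recursion $\sigma^{(l+1)}=g(\Sigma_{w^{(l)}}\sigma^{(l)}+\beta)$.

### 1.2 The Research Question

Theorem 2.2.3 of (Guss, 2015) asserts that, given $\sigma^{(l)}\in C(R)$, a bounded linear operator $K:C(R)\to C(R)$ and $\epsilon>0$, some polynomial $w$ satisfies

$$\|K\sigma^{(l)}-\Sigma_w\sigma^{(l)}\|_\infty<\epsilon. \tag{1.2.1}$$

Its proof closes with the further claim that polynomial layers are dense among the bounded operators.

The assertion contains the Weierstrass theorem on $R$. Indeed, if $\sigma^{(l)}=1$ and $K$ is multiplication by $h\in C(R)$, then (1.2.1) gives a polynomial within $\epsilon$ of $h$. Every proof must therefore use or reprove that theorem, and we ask: **how little needs to be added to polynomial approximation of functions to obtain approximation of operators?**

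## 2 Approximation by a Single Layer

The argument of (Guss, 2015) represents each functional $f\mapsto(Kf)(t)$ by a Riesz measure $\mu_t$. It supposes that all these measures have densities with respect to one measure, and then smooths the densities. That supposition can fail. For the identity on $C[0,1]$ we have $\mu_t=\delta_t$, and no $\sigma$-finite measure charges every point of $[0,1]$. The Riesz approach reappears in (Guss, 2016, Theorem 8.2) and (Guss and Salakhutdinov, 2019, Lemma 12).

A sound classical route is to smooth the input before applying the operator. For functionals this goes back to (Hadamard, 1903) and (Fréchet, 1904). It gives the shortest proofs that we can assemble from earlier work: compose $K$ with local averages over a partition of unity and then use Weierstrass, or, on an interval, compose $K$ on both sides with the polynomial operators of (Durrmeyer, 1967). Related finite-rank approximations, obtained through representing measures, occur in (Netzer, 2009) and (Kovachki et al., 2021).

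The smoothing route needs a family of localized kernels, an estimate from uniform continuity, and the boundedness of $K$ to carry that estimate through the operator. Our reduction to the Weierstrass theorem needs none of these.

### 2.1 The Core Idea

An operator with no kernel on all of $C(R)$ still has one on any given input. If $\int_R\sigma^2\,d\mu>0$, put

$$k(s,t)=\frac{\sigma(s)\,(K\sigma)(t)}{\int_R\sigma^2\,d\mu}. \tag{2.1.1}$$

Then $k$ is continuous and $\Sigma_k\sigma=K\sigma$ exactly. For several inputs, we orthonormalize them and add the corresponding kernels.

The device itself is old. It is $K$ applied to the kernel of an orthogonal projection, familiar from integral equations (Schmidt, 1907). Its matrix form is the outer-product rule for associative memories (Kohonen, 1972). Matching one input to one output, by a different construction, is also the subject of Corollary 2.2.1 of (Guss, 2015) and of the point approximation theorem of (Guss, 2016).

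### 2.2 Universal Approximation of Linear Operators

We first recall the one analytic fact required. A proof is included in Section 3.1.

**Theorem 2.2.1 (Weierstrass).** *Every continuous real function on $R\times R$ is a uniform limit of polynomials.*

The main theorem now follows. Its case $m=1$ is (1.2.1).

**Theorem 2.2.2.** *Let $K:C(R)\to C(R)$ be linear, let $\sigma_1,\dots,\sigma_m\in C(R)$, and let $\epsilon>0$. Then there is a polynomial $w$ such that*

$$\|K\sigma_j-\Sigma_w\sigma_j\|_\infty<\epsilon\qquad(1\le j\le m). \tag{2.2.1}$$

*Proof.* Since $\mu$ has full support, $\langle f,h\rangle=\int_R fh\,d\mu$ is an inner product on $C(R)$. Take an orthonormal basis $(e_i)$ of the span of $\sigma_1,\dots,\sigma_m$, and put

$$k(s,t)=\sum_i e_i(s)\,(Ke_i)(t). \tag{2.2.2}$$

Then $\Sigma_k\sigma_j=\sum_i\langle\sigma_j,e_i\rangle Ke_i=K\sigma_j$. Hence, for any polynomial $w$,

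$$\|K\sigma_j-\Sigma_w\sigma_j\|_\infty=\|\Sigma_{k-w}\sigma_j\|_\infty\le\|k-w\|_\infty\int_R|\sigma_j|\,d\mu. \tag{2.2.3}$$

As $k$ is continuous, Theorem 2.2.1 gives a $w$ for which the right side is less than $\epsilon$ for every $j$. □

Conditions of the form (2.2.1) define the basic neighborhoods of $K$ in the strong operator topology. So we have also proved the density claim: polynomial layers are strongly dense in the bounded operators on $C(R)$.

### 2.3 Sharpness of the Statement

We now check that nothing was lost by assuming full support, or by reading density in the strong topology and not in the operator norm.

**Proposition 2.3.1.** *Let $K$ be the identity on $C(R)$.*

1. *If $\mu$ lacks full support, then (1.2.1) fails for some input and some $\epsilon$.*
2. *If $R$ is infinite, then $\|K-\Sigma_w\|\ge1$ for every polynomial $w$.*

*Proof.* For (1), take a continuous $f$ of norm one that vanishes outside a relatively open null set. Then $\Sigma_wf=0$ for every $w$. For (2), $\Sigma_w$ has finite rank and $C(R)$ is infinite dimensional, so $\Sigma_wf=0$ for some $f$ of norm one. In both cases $\|Kf-\Sigma_wf\|_\infty=1$. □

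Even without full support, (2.1.1) and (2.2.3) prove (1.2.1) for every input $\sigma$ that is not zero almost everywhere. Every layer sends the remaining inputs to zero, so for them the assertion holds exactly when $K\sigma=0$. The argument thus covers every input for which the assertion is true.

## 3 Weights Independent of the Input

The proof of the main theorem is complete. One may ask for more, namely weights chosen before the inputs are known. We obtain these without using Section 2, and prove Theorem 2.2.1 along the way.

Here we do follow Hadamard's smoothing idea, with the kernel of (Landau, 1908). On a general set the total mass of that kernel varies from point to point, so dividing by it would not leave a polynomial. We divide approximately, using a geometric series. For another way of adapting polynomial kernels to a measure, see (Berdysheva and Jetter, 2010).

### 3.1 Approximating the Identity

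**Lemma 3.1.1.** *There are polynomial layers $P_n$ with $\|P_n\|\le1$ such that $\|P_nf-f\|_\infty\to0$ for every $f\in C(R)$.*

*Proof.* A constant factor can be absorbed into the weights, so assume $\mu(R)=1$. Fix $D>\operatorname{diam}R$ and define the polynomials

$$\phi(s,t)=1-\frac{|s-t|^2}{D^2},\qquad z_n(t)=\int_R\phi(s,t)^n\,d\mu(s).$$

Both take values in $(0,1]$ for $s,t\in R$. The polynomial $q_n=\sum_{j=0}^{N-1}(1-z_n)^j$ satisfies $q_nz_n=1-(1-z_n)^N$. Since $\min_R z_n>0$, we can choose $N=N(n)$ so that $1-1/n\le q_nz_n\le1$ on $R$.

Let $P_n$ be the layer with weight $\phi(s,t)^nq_n(t)$. This weight is nonnegative and its integral in $s$ is $q_n(t)z_n(t)$, so $\|P_n\|\le1$.

Fix $f\in C(R)$ and $\eta>0$. By uniform continuity there is $r\in(0,1)$ such that $|f(s)-f(t)|\le\eta$ whenever $\phi(s,t)>r$. Splitting the integral according to this condition gives

$$
\begin{aligned}
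|P_nf(t)-f(t)|&\le\frac{\|f\|_\infty}{n}+\frac1{z_n(t)}\int_R|f(s)-f(t)|\,\phi(s,t)^n\,d\mu(s)\\
&\le\frac{\|f\|_\infty}{n}+\eta+2\|f\|_\infty\frac{r^n}{z_n(t)}.
\end{aligned}
\tag{3.1.1}
$$

Bernoulli's inequality gives $x^n\ge n\max(x-1,0)$ for $x\ge0$. Therefore

$$\frac{z_n(t)}{r^n}\ge n\int_R\max\left(\frac{\phi(s,t)}r-1,\,0\right)d\mu(s). \tag{3.1.2}$$

The last integral is continuous in $t$. It is positive because $\phi(t,t)=1>r$ and $\mu$ has full support. It thus has a minimum $c>0$ on $R$, which does not depend on $n$. Hence

$$\|P_nf-f\|_\infty\le\eta+\frac{(1+2/c)\|f\|_\infty}{n}.$$

Let $n\to\infty$ and then $\eta\to0$. □

Each $P_nf$ is a polynomial. Applying the lemma to the compact set $R\times R$ with the fully supported measure $\mu\otimes\mu$ therefore proves Theorem 2.2.1.

### 3.2 Approximating a Bounded Operator

**Theorem 3.2.1.** *For every bounded linear $K:C(R)\to C(R)$ there are polynomials $w_n$ with $\|\Sigma_{w_n}\|\le\|K\|$ such that, for every nonempty compact $E\subset C(R)$,*

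$$\sup_{f\in E}\|Kf-\Sigma_{w_n}f\|_\infty\to0. \tag{3.2.1}$$

*Proof.* Write the weight of $P_n$ as a finite sum $\sum_\alpha s^\alpha c_\alpha(t)$. By linearity, $P_nKP_n$ is the layer with the polynomial weight

$$w_n(s,t)=\sum_\alpha s^\alpha\,(P_nKc_\alpha)(t). \tag{3.2.2}$$

This layer has norm at most $\|K\|$, and for each $f$,

$$\|Kf-P_nKP_nf\|_\infty\le\|Kf-P_nKf\|_\infty+\|K\|\,\|f-P_nf\|_\infty\to0.$$

Given $\eta>0$, cover $E$ by finitely many balls of radius $\eta$. The error on $E$ exceeds the largest error at their centers by at most $2\|K\|\eta$, which proves (3.2.1). □

## 4 Conclusion

We asked what must be added to the Weierstrass theorem to approximate operators by functional layers. For the theorem of (Guss, 2015) and its density claim, an orthonormal basis of a finite-dimensional space is enough. The kernel (2.2.2) is exact on the inputs, so the proof has a single error term and does not even use the boundedness of $K$. Boundedness enters only in Theorem 3.2.1, where one sequence of weights must serve all inputs.

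### 4.1 Future Work

Neither argument is designed to keep the degree of the weight small. A natural next question is how the least degree needed for accuracy $\epsilon$ depends on the regularity of the inputs, the regularity of their images under $K$, and the mass that $\mu$ gives to small balls.

## References

- E. E. Berdysheva and K. Jetter (2010). Multivariate Bernstein–Durrmeyer operators with arbitrary weight functions. *J. Approx. Theory* 162, 576–598.
- J. L. Durrmeyer (1967). *Une formule d'inversion de la transformée de Laplace: applications à la théorie des moments.* Thesis, Université de Paris.
- M. Fréchet (1904). Sur les opérations linéaires. *Trans. Amer. Math. Soc.* 5, 493–499.
- W. Guss (2015). *Functional Neural Networks Approximated by Weierstrass Polynomials.* Manuscript, June 11.
- W. H. Guss (2016). Deep function machines: generalized neural networks for topological layer expression. arXiv:1612.04799.
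- W. H. Guss and R. Salakhutdinov (2019). On universal approximation by neural networks with uniform guarantees on approximation of infinite dimensional maps. arXiv:1910.01545.
- J. Hadamard (1903). Sur les opérations fonctionnelles. *C. R. Acad. Sci. Paris* 136, 351–354.
- T. Kohonen (1972). Correlation matrix memories. *IEEE Trans. Comput.* C-21, 353–359.
- N. Kovachki, Z. Li, B. Liu, K. Azizzadenesheli, K. Bhattacharya, A. Stuart and A. Anandkumar (2021). Neural operator: learning maps between function spaces. arXiv:2108.08481.
- E. Landau (1908). Über die Approximation einer stetigen Funktion durch eine ganze rationale Funktion. *Rend. Circ. Mat. Palermo* 25, 337–345.
- T. Netzer (2009). Representation and approximation of positivity preservers. arXiv:0902.0279.
- E. Schmidt (1907). Zur Theorie der linearen und nichtlinearen Integralgleichungen, I. *Math. Ann.* 63, 433–476.
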